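\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\vr}{v_{\mathrm{res}}}
\newcommand{\vt}{v_{\mathrm{thr}}}

\begin{document}

\title{\textbf{Bursting and canard cycles in a piecewise-linear}\\
\textbf{adaptive integrate and fire model: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the adaptive integrate and fire (AIF) model $v'=|v|-w+I$, $w'=-\eps w$, with $I>0$, in which $v$ is reset from a threshold to a smaller positive value while $w$ is increased by $k$. Desroches, Kowalczyk and Rodrigues showed that, for every $N$, small $\eps$ and suitable $k$, it has bursting cycles and canard cycles with $N$ resets, and that a $3$-reset canard cycle exists close in parameter space to the $2$-reset one. We give a short proof of these results, based on a monotone quantity and the intermediate value theorem. For every $N\geq2$, under an explicit smallness condition on $\eps$ that depends on $N$, the same argument yields an $(N+1)$-reset canard cycle after an exponentially small decrease of $k$. It also yields the canard cycles with $N+1,\dots,2N$ resets that those authors conjectured. The stability of the cycles is not addressed.
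\end{abstract}

%------------------------------------------------------------
\section{Introduction}
\label{sec:intro}
%------------------------------------------------------------
A differential equation supplemented with a reset rule can oscillate in ways that the equation alone cannot. \textit{Integrate and fire} neuron models exploit this by replacing each spike with a jump, and one slow adaptation variable is then enough to make the spikes come in \textit{bursts}~\cite{izhikevich}. It is natural to ask how a burst gains a spike when a parameter varies. In smooth slow-fast bursters this can happen through \textit{canards}~\cite{benoit,carter}, which are solutions that stay near a repelling slow manifold for a long time.

Desroches, Kowalczyk and Rodrigues~\cite{dkr} took up this question for a piecewise-linear \textit{adaptive integrate and fire (AIF)} model that goes back to~\cite{karbowski}; see also~\cite{coombes}. Their main result concerns slow, linearly decaying adaptation, and it consists of three propositions. The first provides cycles with $N$ resets, and the second provides canard cycles with $N$ resets. The third states that a $2$-reset canard cycle is accompanied by a $3$-reset one at a nearby value of the reset increment $k$. Their proof cuts a cycle into $N+3$ arcs, writes the closing condition in terms of the flight times, and estimates the order of magnitude of these times, most of which depend implicitly on $k$. The cases $N=1$, $N=2$ and $N\geq3$ are treated in turn. They leave open the direction in which $k$ must move to add a reset, and they conjecture that canard cycles with $N+1,\dots,2N$ resets exist near the $N$-reset one.

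Another line of work describes such models through the \textit{adaptation map} of Touboul and Brette~\cite{touboul}, which sends the value of the adaptation variable after one reset to its value after the next. For smooth, strictly convex, superquadratic nonlinearities, and in the absence of equilibria, this map is unimodal. Rubin, Signerska-Rynkowska, Touboul and Vidal~\cite{rubin} proved in that setting that it converges in the singular limit to a translation followed by a plateau, and they deduced the existence of bursts of any period. We borrow both the map and this picture of it. We use none of their theorems, whose hypotheses exclude the nonlinearity $|v|$.

In the present work, we obtain the required properties of the map from one quantity that never decreases along the flow. The cycles are then found by the intermediate value theorem in $k$, with no decomposition into arcs and no singular limit. We assume that the input current is positive, that the reset value lies between $0$ and the threshold, and that the timescale ratio $\eps$ is small in terms of $N$. The argument handles the transition from $N$ to $N+1$ resets for all $N\geq2$ at once, determines its direction, and shows that the two parameter values are exponentially close. Iterating it gives the conjectured cycles near the $N$-reset canard cycle that we construct. For $N\geq2$ the periodic point is prescribed within an explicit window. No window is mentioned in~\cite{dkr}, but we show that one is necessary, and that ours is asymptotically optimal for the bursts considered there.

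Section~\ref{sec:model} presents the model and the flow between two resets. Section~\ref{sec:adding} contains the existence proofs, with Propositions~\ref{prop:cycles}--\ref{prop:transition} numbered like their counterparts in~\cite{dkr}. Section~\ref{sec:comparison} settles two points that arise when the statements are compared word for word, and Section~\ref{sec:conc} concludes.

%------------------------------------------------------------
\section{The AIF model and its adaptation map}
\label{sec:model}
%------------------------------------------------------------
\subsection{The model}
Throughout, $I>0$, $0<\vr<\vt$ and $\eps>0$. The system is
\begin{equation}\label{eq:model}
v'=|v|-w+I,\qquad w'=-\eps w,
\end{equation}
together with the reset rule
\begin{equation}\label{eq:reset}
(\vt,\,w)\longmapsto(\vr,\,w+k).
\end{equation}
The vector field is globally Lipschitz, so solutions of~\eqref{eq:model} are global, unique and continuous in their initial data. We write
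\[
a=\vr+I,\qquad c=(1+\eps)a,\qquad d=(1+\eps)(\vt+I),\qquad
\eta=\eps a\ln\frac{d}{\eps a}>0 .
\]
The reset line meets the $v$-nullcline at height $a$. The repelling slow manifold
\[
S_\eps^+=\{w=(1+\eps)(v+I),\ v\geq0\}
\]
meets the reset line at height $c$ and the threshold line at height $d$.

\subsection{Analysis of the flow between two resets}
The monotone quantity is
\begin{equation}\label{eq:H}
H=\big((1+\eps)(v+I)-w\big)\,w^{1/\eps},
\qquad\text{which satisfies}\qquad
H'=(1+\eps)(|v|-v)\,w^{1/\eps}.
\end{equation}
Indeed, the first factor of $H$ has derivative $(1+\eps)(|v|+I)-w$, and $(w^{1/\eps})'=-w^{1/\eps}$. Hence $H$ is nondecreasing along~\eqref{eq:model}, and it is constant while $v\geq0$.

For $x>0$, let $g(x)$ be the value of $w$ when the solution starting at $(\vr,x)$ first reaches the threshold. The adaptation map is $x\mapsto g(x)+k$, and $g$ does not depend on $k$.

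\begin{lemma}\label{lem:g}
The function $g$ is well defined and continuous on $(0,\infty)$, with $0<g(x)<x$ and
\begin{equation}\label{eq:key}
\big(d-g(x)\big)\,g(x)^{1/\eps}\;\geq\;(c-x)\,x^{1/\eps}.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] on $(0,a]$, $g$ is increasing and $g(x)\geq x-\eta$;
\item[(b)] on $[c,\infty)$, $g(x)<I$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $w=xe^{-\eps t}\to0$ and $v'\geq I-w$, the threshold is reached at a first time $T>0$, and $g(x)=xe^{-\eps T}\in(0,x)$. We have $v'(T)>0$. Otherwise $v'(T)=0$ and $v''(T)=\eps w(T)>0$, so $v$ would exceed $\vt$ just before $T$. The crossing is therefore transversal, and $T$ and $g$ are continuous. Inequality~\eqref{eq:key} is $H(T)\geq H(0)$, and it is an equality if $v\geq0$ on $[0,T]$.

(a) If $x\leq a$, then $w\leq a$ and $(v-\vr)'\geq v-\vr$. Thus $v\geq\vr$ throughout, and~\eqref{eq:key} is an equality. Its right-hand side increases with $x$ on $(0,a]$, and $(d-y)y^{1/\eps}$ increases with $y$ on $(0,\vt+I]\supset(0,a]$. Hence $g$ is increasing. As $c-x\geq\eps a$, we also get
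\[
g(x)\geq x\,(\eps a/d)^{\eps}=xe^{-\eta/a}\geq x-\eta .
\]

(b) If $x\geq c$, the right-hand side of~\eqref{eq:key} is at most $0$. The left-hand side is positive, because $v'(T)>0$ gives $g(x)<\vt+I<d$. So $v$ is negative at some time before $T$. At the last zero of $v$ before $T$ we have $0\leq v'=I-w$, and $w$ decreases strictly afterwards.
\end{proof}

%------------------------------------------------------------
\section{Spike-adding in system~\eqref{eq:model}--\eqref{eq:reset}}
\label{sec:adding}
%------------------------------------------------------------
\subsection{Setup}
\begin{definition}
An \textit{$N$-reset cycle} is a periodic trajectory of~\eqref{eq:model}--\eqref{eq:reset} with exactly $N$ resets per least period. It is a \textit{canard cycle} if it follows $S_\eps^+$ for a time of order $1/\eps$.
\end{definition}

\begin{remark}
As in~\cite[Remark~2]{dkr}, a cycle may be stable or unstable. Each cycle is the $\omega$-limit set of its own points.
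\end{remark}

Start at $(\vr,w_0)$ with $w_0\geq c$. The values of $w$ just after the successive resets are
\[
w_{j+1}=g(w_j)+k,\qquad j\geq0 .
\]
We keep $w_0$ fixed and regard each $w_j$ as a continuous function of $k\geq0$. If $w_N=w_0$ and $w_j\neq w_0$ for $0<j<N$, then the trajectory is an $N$-reset cycle.

The smallness condition on $\eps$ will be
\begin{equation}\label{eq:small}
\eps a+\eta\;\leq\;\frac{\vr}{N}.
\end{equation}
Since $\eta=\mathcal O(\eps\ln(1/\eps))$, it holds for any given $N$ once $\eps$ is small enough. For instance, it holds for $N=2$ at the values $I=0.1$, $\vr=0.2$, $\vt=1$, $\eps=0.05$ of~\cite[Figure~3]{dkr}. For $N\geq2$ it implies
\[
W_N:=a+\frac{\vr}{N-1}-\eta\;>\;c .
\]

\subsection{Cycles with $N$ resets}
\begin{proposition}\label{prop:cycles}
Assume either that $N=1$ and $w_0\geq c$, or that $N\geq2$, \eqref{eq:small} holds and $c\leq w_0\leq W_N$. Then there is exactly one $k>0$ for which
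\begin{equation}\label{eq:order}
w_1<\dots<w_{N-1}\leq a\qquad\text{and}\qquad w_N=w_0 .
\end{equation}
For this $k$, the system has an $N$-reset cycle with periodic point $(\vr,w_0)$.
\end{proposition}

\begin{proof}
For $N=1$, the value is $k=w_0-g(w_0)$. Let $N\geq2$. Since $g(w_0)<I$ and $g(x)<x$,
\begin{equation}\label{eq:upper}
w_j<I+jk\qquad(j\geq1).
\end{equation}
Let $K$ be the set of $k\geq0$ for which $w_1,\dots,w_{N-1}\leq a$. It is closed, it is bounded because $w_1>k$, and it contains $0$ by~\eqref{eq:upper}. If $k\in K$ and $0\leq k'<k$, then Lemma~\ref{lem:g}(a) and induction on $j$ give
\begin{equation}\label{eq:slope}
w_j(k)-w_j(k')\geq k-k'\qquad(1\leq j\leq N).
\end{equation}
Hence $K$ is an interval $[0,\bar k]$, on which $w_N$ is strictly increasing.

Suppose that $k\in K$ and $w_j\geq a$ for some $1\leq j\leq N$. Then $k>\vr/j>\eta$ by~\eqref{eq:upper} and~\eqref{eq:small}. Since $w_{i+1}\geq w_i+k-\eta$ for $1\leq i<N$, it follows that $w_1<\dots<w_N$.

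At $k=\bar k$, one of $w_1,\dots,w_{N-1}$ equals $a$, for otherwise $K$ would extend further. By the previous paragraph it is $w_{N-1}$, and $\bar k>\vr/(N-1)$. Therefore
\[
w_N(0)<I<a,\qquad w_N(\bar k)\geq a+\bar k-\eta>W_N .
\]
So $w_N$ takes each value in $[a,W_N]$ exactly once on $K$, at a parameter for which $w_1<\dots<w_N$. This applies in particular to the value $w_0$.
\end{proof}

\subsection{Canard cycles with $N$ resets}
For the rest of this section $w_0=c$, and $k_N$ denotes the value of $k$ given by Proposition~\ref{prop:cycles}.

\begin{proposition}\label{prop:canard}
Let $N\geq1$, and assume~\eqref{eq:small} if $N\geq2$. At $k=k_N$ the system has an $N$-reset canard cycle with
\[
w_1<\dots<w_{N-1}<w_N=w_0=(1+\eps)(\vr+I).
\]
\end{proposition}

\begin{proof}
Only the canard property remains to be checked. We have $H=0$ at $(\vr,c)$. By~\eqref{eq:H}, any cycle through this point follows $S_\eps^+$ down to its endpoint $(0,(1+\eps)I)$, which takes the time $\eps^{-1}\ln(a/I)$.
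\end{proof}

\subsection{Transition from $N$-reset to $(N+1)$-reset canard cycles}
\begin{proposition}\label{prop:transition}
Let $N\geq2$ and assume~\eqref{eq:small}. There is a $k>0$ for which the system has an $(N+1)$-reset canard cycle with
\[
w_1<\dots<w_N<w_{N+1}=w_0=(1+\eps)(\vr+I)
\]
and
\begin{equation}\label{eq:exp}
0<k_N-k\;\leq\;c-w_N\;\leq\;d\,\exp\Big(1-\frac{\vr}{Na\,\eps}\Big).
\end{equation}
In particular, for fixed $N$, both $k_N-k$ and $w_{N+1}-w_N$ are exponentially small, and hence $o(\eps)$, as $\eps\to0$.
\end{proposition}

\begin{proof}
By the proof of Proposition~\ref{prop:cycles}, $w_N$ increases from $a$ to $c$ on an interval $J=[\underline k,k_N]\subset[0,\bar k)$. On $J$ we have $k>\vr/N$ and $w_1<\dots<w_N$, and also $w_1<w_1(\bar k)\leq a$. At the ends of $J$,
\[
w_{N+1}(\underline k)=g(a)+\underline k>a-\eta+\frac{\vr}{N}\geq c,
\qquad
w_{N+1}(k_N)=g(c)+k_N=w_1(k_N)<a .
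\]
So $w_{N+1}=c$ at some interior point $k$ of $J$, where $a<w_N<c$. This gives an $(N+1)$-reset cycle, which is a canard cycle because it passes through $(\vr,c)$.

The inequality $k_N-k\leq c-w_N$ is~\eqref{eq:slope}. Finally, $g(w_N)\leq c-k$, so~\eqref{eq:key} yields
\[
c-w_N\leq d\Big(\frac{g(w_N)}{w_N}\Big)^{1/\eps}
\leq d\Big(1+\eps-\frac ka\Big)^{1/\eps}
\leq d\exp\Big(1-\frac{\vr}{Na\,\eps}\Big).\qedhere
\]
\end{proof}

This step can be repeated on nested intervals, a standard device in interval dynamics~\cite{liyorke}. The result is not needed elsewhere in the paper. For $M\leq2N$, it provides near $k_N$ the cycles conjectured in~\cite[Section~3.2.2]{dkr}.

\begin{corollary}\label{cor:all}
Let $N\geq2$ and assume~\eqref{eq:small}. For every $M>N$ there is a $k>0$ satisfying~\eqref{eq:exp} for which the system has an $M$-reset canard cycle through $(\vr,c)$.
\end{corollary}

\begin{proof}
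We construct compact intervals $J=J_N\supset J_{N+1}\supset\cdots$ such that $w_m$ maps $J_m$ onto $[a,c]$, endpoints to endpoints. Given $J_m$, the function $w_{m+1}$ equals $g(a)+k>c$ at one endpoint and $w_1<a$ at the other. Choose in $J_m$ a point where $w_{m+1}=a$ and a point where $w_{m+1}=c$, at minimal distance from each other. They bound a suitable $J_{m+1}$.

Let $k$ be the endpoint of $J_M$ at which $w_M=c$. For $0<m<N$ we have $w_m\leq a$. For $N\leq m<M$ we have $w_m\neq c$, since otherwise $w_{m+1}=w_1\notin[a,c]$. Thus the cycle has exactly $M$ resets, and $k<k_N$. Since $w_N\geq a$ and $w_{N+1}\leq c$, the proof of~\eqref{eq:exp} applies unchanged.
\end{proof}

%------------------------------------------------------------
\section{Comparison with the original statements}
\label{sec:comparison}
%------------------------------------------------------------
Two points of wording remain. First, Proposition~3 of~\cite{dkr} starts from any parameter $k^*$ at which $w_1<w_2=w_0=c$, whereas ours starts from $k_2$. We show that $k^*=k_2$ for small $\eps$.

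Second, Proposition~1 of~\cite{dkr} allows any $w_0>c$ and does not say how $N$ is related to $w_0$. Our Proposition~\ref{prop:cycles} gives a cycle for every $w_0>c$, with $N=1$, and it gives cycles for every $N$, with $w_0$ in a window. We show that $N$ and $w_0$ cannot both be arbitrary.

In this section, solutions of~\eqref{eq:model} are continued past the threshold without reset. After the crossing $v$ keeps increasing, because $v''=v'+\eps w$. So along the solution from $(\vr,x)$, the final and largest value of $H$ is $h(g(x))$, where $h(y)=(d-y)y^{1/\eps}$.

\begin{lemma}\label{lem:more}
Let $\eps<1$ and $x\geq a$. Along the solution from $(\vr,x)$, we have $v>0$ whenever $w\leq(1-\eps)I$. Moreover, $g(x)\geq(1-\eps)I\,(2\eps I/d)^\eps$, and $g$ is nonincreasing on $[a,\infty)$.
\end{lemma}

\begin{proof}
The function $z=(1-\eps)(v-I)+w$ is initially positive, and $z'=(1-\eps)(|v|+I)-w\geq-z$. It therefore stays positive, which gives the first claim. At the time when $w=(1-\eps)I$, we deduce that
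\[
2\eps I\,\big((1-\eps)I\big)^{1/\eps}\leq H\leq h(g(x))\leq d\,g(x)^{1/\eps},
\]
which is the second claim.

Let $y>x$. Since $v'<0$ on the reset line above height $a$, the solution from $(\vr,y)$ stays in $\{v\leq\vr\}$ while $w\geq a$, and in particular until $w=x$. By uniqueness, it never passes to the right of the solution from $(\vr,x)$ at equal heights. Hence $g(y)\leq g(x)$.
\end{proof}

\subsection{Uniqueness of the $2$-reset canard parameter}
\begin{proposition}\label{prop:unique}
For $\eps$ small enough, $k_2$ is the only $k>0$ for which $w_1<w_2=w_0=c$.
\end{proposition}

\begin{proof}
Assume~\eqref{eq:small} with $N=2$, so that $\eps<1/2$ and $(1+\eps)I<a$. By the uniqueness in Proposition~\ref{prop:cycles}, it suffices to exclude $a<w_1<c$. In that case put $p=g(c)<I$ and $\delta=c-w_1<\eps a$. The equations $p+k=w_1$ and $g(w_1)+k=c$ give $g(w_1)=p+\delta$.

Let $v$ and $\tilde v$ be the solutions from $(\vr,c)$ and $(\vr,w_1)$, timed so that both have $w=w_1$ at $t=0$. Then
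\[
E=\tilde H-H=(1+\eps)(\tilde v-v)\,w^{1/\eps}
\]
starts at $\delta w_1^{1/\eps}$, stays positive, and ends at $h(p+\delta)-h(p)$. By~\eqref{eq:H}, $E'=0$ when $v\geq0$, and $E'\geq-2E$ always. The solution $v$ follows $S_\eps^+$ to its endpoint, so by Lemma~\ref{lem:more} it can be negative only while $(1-\eps)I<w<(1+\eps)I$. This lasts a time $\eps^{-1}\ln\frac{1+\eps}{1-\eps}<3$. Since $h'(y)\leq(d/\eps)\,y^{1/\eps-1}$, we obtain
\[
e^{-6}\,a^{1/\eps}\;\leq\;\frac{h(p+\delta)-h(p)}{\delta}\;\leq\;\frac d\eps\,(I+\eps a)^{1/\eps-1}.
\]
As $I<a$, this is false for small $\eps$.
\end{proof}

\subsection{Range of the periodic point}
The cycles constructed in~\cite{dkr} satisfy
\begin{equation}\label{eq:burst}
w_1<\dots<w_{N-1}<c\leq w_N=w_0 .
\end{equation}

\begin{proposition}\label{prop:sharp}
Let $\eps<1$.
\begin{itemize}
\item[(a)] If $w_0\geq2c$, there is no $k$ for which the sequence $(w_j)_{j\geq0}$ has least period $N\geq3$.
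\item[(b)] For fixed $N\geq2$, every cycle satisfying~\eqref{eq:burst} has $w_0\leq W_N+o(1)$ as $\eps\to0$, uniformly in $k$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:g}, $g<c$ everywhere, so $w_N=w_0$ implies $w_0<c+k$.

(a) Here $k>c$, so all $w_j$ lie in $[c,\infty)$, which the adaptation map sends into itself. The map is nonincreasing there, so its second iterate is nondecreasing, and only the periods $1$ and $2$ can occur.

(b) If $N\geq3$, then $w_{N-2}\leq a$, since $a<w_{N-2}<w_{N-1}$ would give $w_N\leq w_{N-1}$ by Lemma~\ref{lem:more}. For every $N\geq2$, Lemma~\ref{lem:g}(a) therefore yields
\[
c>w_{N-1}\geq g(w_0)+(N-1)k-(N-2)\eta .
\]
By Lemma~\ref{lem:more}, $g(w_0)\geq I-o(1)$ uniformly in $w_0$. Hence $k\leq\vr/(N-1)+o(1)$, and the claim follows from $w_0<c+k$.
\end{proof}

%------------------------------------------------------------
\section{Conclusion and perspectives}
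\label{sec:conc}
%------------------------------------------------------------
The existence of bursting and canard cycles in system~\eqref{eq:model}--\eqref{eq:reset} comes from two features of a continuous map. Below the height $a$, it is increasing and raises $w$ by almost $k$. From the height $c$ upwards, it sends $w$ below $I+k$. Under condition~\eqref{eq:small}, these two facts allow a burst to be closed after $N$ resets. They also force the map to fall steeply across the narrow interval $[a,c]$, which produces the additional resets. Both facts, and the exponential estimate~\eqref{eq:exp}, follow from~\eqref{eq:H}.

We have not studied the stability of the cycles, the period-doubling scenario discussed in~\cite{dkr}, or the variant $w'=\eps(v-b)$ that is explored numerically there. In that variant $w$ is no longer monotone between resets, and it would be interesting to find a substitute for Lemma~\ref{lem:g}.

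\end{document}
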